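# Verifying the Noise Floor of ADMM under Stochastic Rounding Is PSPACE-Complete, Even for Well-Conditioned LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract. Probabilistic analyses of inexact ADMM aim to predict the noise floor, the long-run mean error caused by persistent computational errors. We determine the worst-case complexity of this task for fixed-point stochastic rounding, whose errors are bounded and conditionally unbiased. For classical ADMM with unit penalty on LASSO, deciding whether the noise floor reaches a given level is PSPACE-complete. This holds for arbitrarily nearly orthogonal designs, where the exact iteration contracts by a factor of at most 0.51, and for iterates with $O(\log n)$ bits per coordinate. With grid step $\Delta$, the floor of such problems is always $O(n\Delta^2)$, but estimating it within $c_0n\Delta^2$ is PSPACE-hard for an absolute constant $c_0>0$. We also show, unconditionally, that a run can alternate forever between two error levels and hold each for $2^{n^{\Omega(1)}}$ iterations. With independent, identically distributed bounded errors, runs of logarithmic length determine the floor on the same problems.**

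## I. INTRODUCTION

The Alternating Direction Method of Multipliers (ADMM) [1] has cheap iterations and tolerates inexact subproblem solutions, which makes it attractive on low-precision hardware. A standard application is the LASSO problem

$$\underset{x,z\in\mathbb R^n}{\text{minimize}}\quad g(x)+h(z):=\|Ax-b\|^2+\|z\|_1\qquad\text{subject to}\quad x-z=0. \tag{1}$$

At a fixed word length the errors do not vanish, and the iterates keep fluctuating around the solution. A designer needs to know how large these fluctuations are on the problem at hand.

Hamadouche, Wu, Wallace and Mota [2] proposed to answer this question by probabilistic verification. They consider bounded, conditionally mean independent errors with no further structure, and express the residual error through the mean proximal errors, which are assumed stationary. Their experiments compare the resulting bounds with runs of a few thousand iterations.

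We ask whether the residual error and the mean proximal error can be determined efficiently at all, by analysis or by simulation. For stochastic rounding, the main practical source of mean independent errors, they cannot unless all of PSPACE can be solved efficiently.

### A. Background

We write $\|\cdot\|$ for the Euclidean and spectral norms and $|\cdot|$ for the entrywise absolute value.

**Definition 1 (Proximal error).** The point $\operatorname{prox}_g(y)$ minimizes $g(x)+\frac12\|x-y\|^2$. The *proximal error* $\varepsilon_g$ of an approximation to it is the amount by which that approximation exceeds the minimum value.

**Definition 2 (Stochastic rounding).** For $y\in\mathbb R^n$, let $\operatorname{SR}(y)_i=\lfloor y_i+\xi_i\rfloor$, where the $\xi_i$ are fresh independent uniform variables on $[0,1)$. Thus $\mathbb E\operatorname{SR}(y)=y$.

### B. Problem statement

Scaled ADMM for (1), with unit penalty and additive errors $r_x^k$, reads

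$$\begin{aligned}x^{k+1}&=\operatorname{prox}_g(z^k-v^k)+r_x^{k+1},\\ z^{k+1}&=\operatorname{prox}_h(x^{k+1}+v^k),\\ v^{k+1}&=v^k+x^{k+1}-z^{k+1}.\end{aligned} \tag{2}$$

This is the generalized scheme of [2] with identity penalty matrix and no proximal terms. Put

$$w^k=z^k+v^k,\qquad H=2A^\top A,\qquad S=(I+H)^{-1}-\tfrac12I.$$

After one iteration, $v^k$ is the entrywise clipping of $w^k$ to $[-1,1]$. We assume this at $k=0$ too. Then (2) becomes

$$w^{k+1}=T(w^k)+r_x^{k+1},\qquad T(w)=\tfrac12w+S\psi(w)+2(I+H)^{-1}A^\top b, \tag{3}$$

where $\psi(w)=w-2\operatorname{clip}(w)$ acts entrywise and is 1-Lipschitz. Hence $T$ is $(\frac12+\|S\|)$-Lipschitz.

Let $f=g+h$ have minimum $f^\star$ at $x^\star$. For errors of size at most $\Delta$ per coordinate, the *normalized noise floor* is

$$\mathrm{NF}=\lim_{N\to\infty}\frac1N\sum_{k=1}^N\frac{\mathbb E[f(z^k)-f^\star]}{n\Delta^2}.$$

The *verification problem* is to decide whether $\mathrm{NF}\ge\lambda$, given rational $A,b,\Delta,w^0,\lambda$.

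### C. Related work

*1) Inexact ADMM.* Convergence under summable errors is due to Eckstein and Bertsekas [3], and rates appear in [4]. Persistent random errors are treated in [2], [5] and, for general nonexpansive maps, in [6], [7]. These results bound the optimization error in terms of a given noise level. Under rounding, that level itself depends on the trajectory.

*2) Stochastic rounding.* Connolly, Higham and Mary [8] showed that stochastic rounding errors are mean independent, and that this property can replace independence in probabilistic backward error analysis. Our results show that it cannot do so in predicting the noise floor. Recent work on stochastically rounded gradient descent for quadratics [9] exhibits both quick absorption and persistent errors in many coordinates. We also use the fact, familiar from gradient quantization [10], that unbiased rounding inflates the Euclidean norm of a small vector.

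*3) Complexity of verification.* Ranjan and Stellato [11] proved that verifying first-order methods over a set of problem parameters is NP-hard. PSPACE-hardness is known for online gradient descent [12] and for convergence times of Markov chains given by arbitrary circuits [13]. The closest result is that of Baier et al. [14], who showed that reachability for hyperbolic linear systems with deterministic rounding is PSPACE-complete. Their gates use the rounding threshold as a switch. Stochastic rounding has no such threshold, since its mean is the identity. Computing reliably with bundles of unreliable components goes back to von Neumann [15].

### D. Our approach

The conditional mean of (3) is a strong contraction, so it attenuates every signal. We obtain amplification from the variance.

Spread a signal of norm one evenly over $m$ coordinates. Stochastic rounding turns it into about $\sqrt m$ entries equal to one, a vector of norm about $m^{1/4}$. A Hadamard matrix spreads this vector out again, with random signs. The kink of the $\ell_1$ norm then removes the signs. The result is a coherent signal much larger than the original, even after multiplication by very small coupling weights.

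From this amplifier we build logic gates, and from the gates a computer whose clock is driven by rounding noise. Rare failures eventually occur, so the computer must recover from every state. Finally, its output bit controls the noise level in most of the coordinates.

### E. Contributions

Theorem 2 proves that verification under stochastic rounding is PSPACE-complete on well-conditioned LASSO problems. Corollary 1 gives the resulting inapproximability, and Corollary 2 shows unconditionally that pilot runs can misrepresent the floor. Theorem 1, a standard coupling argument, gives two tractable cases for comparison.

### F. Organization

Section II contains the assumptions, results and proofs, and Section III concludes. The Appendix states the known results that we use.

## II. MAIN RESULTS

### A. Assumptions

**Assumption 1 (The problem).**

- **P.1** $\|S\|\le\frac14$. Equivalently, the spectrum of $H$ lies in $[\frac13,3]$.
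- **P.2** The matrix $|S|$ has spectral norm at most $\frac14$.

**Assumption 2 (Error models).**

- **M.1** The vectors $r_x^k$ are independent and identically distributed, with $\|r_x^k\|_\infty\le\Delta$.
- **M.2** $\Delta=2^{-j}$ for an integer $j\ge0$, $w^0\in\Delta\mathbb Z^n$, and $x^{k+1}=\Delta\operatorname{SR}(\operatorname{prox}_g(z^k-v^k)/\Delta)$.

Model M.1 is realized by subtractive dither [16]. Under M.2, the exact solution of the linear system is rounded once. The $z$- and $v$-updates then stay on the grid, and $\mathbb E[r_x^{k+1}\mid w^0,\dots,w^k]=0$.

Under P.1, $T$ is a $\frac34$-contraction with fixed point $w^\star=x^\star+v^\star$. In either model, every run enters the ball $\|w-w^\star\|\le5\Delta\sqrt n$ and stays there. Under M.2 the run is therefore a finite Markov chain, so NF exists.

The vector $H(z-x^\star)+v-v^\star$ belongs to $\partial f(z)$ and has norm at most $4\|w-w^\star\|$. Together with strong convexity, this gives

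$$\tfrac16\|z-x^\star\|^2\le f(z)-f^\star\le4\|w-w^\star\|^2. \tag{4}$$

In particular $0\le\mathrm{NF}\le100$. Also $\varepsilon_g=\frac12r_x^\top(I+H)r_x$ lies between $\frac12\|r_x\|^2$ and $2\|r_x\|^2$.

### B. Scenario 1: Errors that preserve contraction

**Theorem 1 (Tractable cases).** *Assume P.1, and either M.1 or both M.2 and P.2. If $\|w^0-w^\star\|\le5\Delta\sqrt n$, then*

$$\left|\frac{\mathbb E[f(z^k)-f^\star]}{n\Delta^2}-\mathrm{NF}\right|\le200\sqrt n\,(3/4)^k.$$

*Hence $O(\epsilon^{-2})$ runs of $O(\log(n/\epsilon))$ iterations estimate NF within $\epsilon$ with probability $0.99$.*

*Proof.* We couple two runs, as in [17]. The invariant ball is compact and supports a stationary law. Start a second run $\tilde w^k$ from that law.

Under M.1, use the same errors in both runs. Their distance then shrinks by a factor of $3/4$ per step. Under M.2, use the same uniform variables. Since $\mathbb E|\lfloor y+\xi\rfloor-\lfloor\tilde y+\xi\rfloor|=|y-\tilde y|$, we have, entrywise,

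$$\mathbb E|w^{k+1}-\tilde w^{k+1}|\le(\tfrac12I+|S|)\,\mathbb E|w^k-\tilde w^k|.$$

In both cases $\mathbb E\|w^k-\tilde w^k\|\le10n\Delta(3/4)^k$. On the ball, $f(z)$ is a $20\Delta\sqrt n$-Lipschitz function of $w$, which proves the bound. The last claim follows from (4) and Chebyshev's inequality. ∎

### C. Scenario 2: ADMM with stochastic rounding

Without P.2, even an arbitrarily small $\|S\|$ does not help.

**Theorem 2 (Complexity of verification).** *Under P.1 and M.2, the verification problem is PSPACE-complete.*

*More precisely, fix a language in PSPACE. Given a word and an integer $W\ge2$ in unary, one can compute in polynomial time an instance of (1), a grid step $\Delta=\Theta(n^{-1/2})$ and a number $\lambda\ge W^{-C}$, with $C$ absolute, having the following properties. The instance satisfies $\|S\|\le0.01$ and $\|2A^\top A-I\|\le1/W$. For every starting point on the grid and all sufficiently large $k$,*

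$$\begin{aligned}\mathbb E[f(z^k)-f^\star]&\ge\lambda n\Delta^2&&\text{if the word is in the language},\\ \mathbb E[f(z^k)-f^\star]&\le\lambda n\Delta^2/W&&\text{otherwise}.\end{aligned}$$

*The same alternatives hold for $\mathbb E\|z^k-x^\star\|^2$ and for the mean proximal error $\mathbb E[\varepsilon_g^k]$.*

**Corollary 1 (Inapproximability).** *Under P.1 and M.2, there is an absolute $c_0>0$ such that approximating NF within an additive error $c_0$, or within a factor $n^{c_0}$, is PSPACE-hard.*

**Corollary 2 (Failure of pilot runs).** *Assume M.2 and fix $W\ge2$. For infinitely many $n$ there is an instance, with the conditioning of Theorem 2 and with $\lambda\ge W^{-C}$, on which the following holds almost surely. The run contains infinitely many stretches of $2^{n^{\Omega(1)}}$ consecutive iterations with $f(z^k)-f^\star\le\lambda n\Delta^2/W$, and infinitely many such stretches with $f(z^k)-f^\star\ge\lambda n\Delta^2$.*

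These results are proved together after Lemma 5. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The *gain* $\Gamma$ is a power of two exceeding a sufficiently large absolute constant. A superscript $+$ denotes the next iterate.

#### 1) A normal form

**Lemma 1.** *Let $S$ be rational and symmetric with $\|S\|\le0.01$, let $\mu$ be rational with $\|\mu\|_\infty\le\frac14$, and let $\Delta=2^{-j}\le1/(2\sqrt n)$. One can compute $A,b$ in polynomial time so that, under M.2, the integer vector $u=(w-\mathbf 1)/\Delta$ satisfies*

$$\|u\|\le3\sqrt n,\qquad u^+=\operatorname{SR}(y),\qquad y=\tfrac12u+F,\qquad F=S|u|+\mu \tag{5}$$

*from some deterministic time on. Moreover, $u^\star=(w^\star-\mathbf 1)/\Delta$ has norm at most $3\|\mu\|$.*

*Proof.* Put $H=(\frac12I+S)^{-1}-I$ and write $H=2A^\top A$ by Lemma 7. Take $b=AH^{-1}(\mathbf 1+\Delta(I+H)\mu)$. Since $v^k$ is on the grid, rounding $x^{k+1}$ is the same as rounding $w^{k+1}$. Thus (3) becomes

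$$u^+=\operatorname{SR}\big(\tfrac12u+S\varphi(u)+\mu\big),\qquad\varphi(t)=\frac{\psi(1+\Delta t)+1}{\Delta}.$$

Here $|\varphi(t)|\le|t|$ always, and $\varphi(t)=|t|$ for $t\ge-2/\Delta$. Hence $\|u^+\|\le0.51\|u\|+\frac54\sqrt n$, and eventually $\|u\|\le3\sqrt n<2/\Delta$. Likewise $\|u^\star\|\le0.51\|u^\star\|+\|\mu\|$. ∎

From now on we consider only times at which (5) holds. We call $F$ the *drive*.

**Lemma 2.** *Given $u$, the variables $|u_i^+|$ are independent. Each lies in an interval of length one and has mean $|y_i|$ and variance at most $|y_i|$. For every set $\mathcal X$ of coordinates,*

$$\|u^+_{\mathcal X}\|\le\|u^+_{\mathcal X}\|_1^{1/2}+\sqrt2\,\|y_{\mathcal X}\|, \tag{6}$$

$$\Pr\big(\|u_{\mathcal X}^+\|_1\text{ is odd}\big)\ge\tfrac12\Big(1-\exp\Big(-2\sum_{i\in\mathcal X}\operatorname{dist}(y_i,\mathbb Z)\Big)\Big). \tag{7}$$

*Proof.* The variable $|u_i^+|$ has the law of $\operatorname{SR}(|y_i|)$, which gives the first claims. If $j=|u_i^+|\ge2$, then $|y_i|\ge j-1\ge j/2$. So $j^2\le j+2y_i^2$ for every value of $j$, and (6) follows. For (7), multiply the identities $|\mathbb E(-1)^{u_i^+}|=1-2\operatorname{dist}(y_i,\mathbb Z)$. ∎

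#### 2) Gates

We partition the coordinates into blocks. For a block $\mathcal X$, let $e_{\mathcal X}$ be its indicator vector scaled to unit norm, and call $[\mathcal X]=\langle e_{\mathcal X},|u|\rangle$ its *level*. Starting from $S=0$ and $\mu=0$, we use two operations:

- To *join* $\mathcal X$ and $\mathcal Y$ with weight $t$, add $t(e_{\mathcal X}e_{\mathcal Y}^\top+e_{\mathcal Y}e_{\mathcal X}^\top)$ to $S$.
- To *bias* $\mathcal X$ by $t$, add $te_{\mathcal X}$ to $\mu$.

A *register* is a block with a single coordinate $u_j$. It has a *scale* $\sigma_j\in\{1,2,4,\dots\}$ and a *value* $R_j=|u_j|/\sigma_j$. A *source* is a register with scale $1$ and bias $\frac14$. Every other register belongs to exactly one gate.

A *gate* has one register of its own, of scale $\sigma$ and value $R$. It reads an affine form

$$\ell=m_0+\sum_jm_jR_j$$

with integer coefficients, in registers of scale $\sigma$ or $\sigma/2$, possibly including its own. It also has a parameter $\omega\ge\Gamma$, a power of two. We require that $|m_0|+\sum_j|m_j|\le\omega$, and that each register it reads is read by at most $\omega$ gates. Put

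$$\eta=\omega^{-4},\quad\delta=\eta^2,\quad\theta=\Gamma\eta^6,\quad G=\sigma^2\eta^{-14},\quad L=\eta^{-18},\quad K=L^3,\quad\beta=\theta\sqrt G=\frac{\Gamma\sigma}{\eta}.$$

The gate has three blocks $\mathcal P,\mathcal P',\mathcal B$ of size $GK$, and a block $\mathcal A$ made of $G$ *groups* of size $L$. They are wired as follows.

1. Join each register $j$ that it reads to both $\mathcal P$ and $\mathcal P'$ with weight $\eta m_j\sigma/\sigma_j$. Bias $\mathcal P$ by $\eta\sigma m_0$ and $\mathcal P'$ by $\eta\sigma(m_0-1)$.
2. Join $\mathcal A$ to $\mathcal P$ with weight $\eta$ and to $\mathcal P'$ with weight $-\eta$. Bias $\mathcal A$ by $2\eta^2\sigma$.
3. Set $S_{\mathcal{BA}}=S_{\mathcal{AB}}^\top=\theta V$. Here $V$ is block diagonal with $G$ blocks. Each consists of $L$ columns of the $K\times K$ Sylvester–Hadamard matrix, divided by $\sqrt K$. Thus $V^\top V=I$.
4. Join $\mathcal B$ to the gate's own register with weight $\eta$.

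One gate is designated as *last*. Its register is also joined, with its weight $\eta$, to an *output block* $\mathcal O$ of size $M$. We require $D:=\eta\sigma\sqrt M\ge G$, and write $p_{\mathcal O}=\|u_{\mathcal O}\|_1/D$.

At any block, the absolute weights of the joins sum to at most $5\Gamma^{-2}$. Adding the Hadamard couplings gives $\|S\|\le6\Gamma^{-2}$. Also $\|\mu\|_\infty\le\frac14$, so Lemma 1 applies.

Call a step *good* if every gate satisfies two conditions.

- Each of the following differs from its conditional mean $\bar m$ by at most $\delta(\bar m+G)$: the norms $\|u^+_{\mathcal X}\|_1$ of its four blocks, and the number of its groups on which $u^+$ has odd $\ell_1$ norm. For the last gate we include $\|u^+_{\mathcal O}\|_1$ and the number of positive entries of $u^+_{\mathcal O}$.
- $\big\|V^\top(|u^+_{\mathcal B}|-|y_{\mathcal B}|)\big\|\le(L\|y_{\mathcal B}\|_1/K)^{1/2}+\beta$.

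The rows of $V$ have squared norm $L/K$, so the square root bounds the mean of the left-hand side. Both $\delta^2G$ and $\beta^2$ are at least $(\sigma/\eta)^2$. By Lemmas 2 and 6, from *every* state, a given gate violates these conditions with probability at most

$$O\big(\exp(-(\sigma/\eta)^2/3)\big). \tag{8}$$

A gate is *on* if $\ell\ge1$ and *off* if $\ell\le0$. A register is *high* if its value is at least $U:=\Gamma/1024$, and *low* if its value is at most $3$.

**Lemma 3 (Gate behaviour).** *There is an absolute integer $C_1$ with the following property. Let $\tau\ge C_1\log^2n$. In any sequence of consecutive good steps, from $2\tau$ steps after its start:*

- **(G0)** *Every register has value at most $C_1U$, and $p_{\mathcal O}=O(\Gamma)$. Every source has value at most $2$ and drive within $10^{-3}$ of $\frac14$.*
- **(G1)** *If a gate is on at time $k$, its register is high at times $k+4,\dots,k+8$.*
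- **(G2)** *If a gate is off at times $k-\tau,\dots,k-1$, its register is low at time $k$.*

*Proof.* For each gate, define

$$p=\frac{[\mathcal P]}{\eta\sigma},\quad p'=\frac{[\mathcal P']}{\eta\sigma},\quad a=\frac{[\mathcal A]}{\eta^2\sigma}=\frac{\|u_{\mathcal A}\|_1}{G},\quad\nu=\frac{\|u_{\mathcal A}\|}{\sqrt G},\quad\chi=\frac{[\mathcal B]}{\beta},\quad q=\frac{\|V^\top|u_{\mathcal B}|\|}{\beta},$$

and $d=p-p'+2$. The drives are

$$\begin{aligned}F_{\mathcal P}&=\eta\sigma(\ell+\delta a)e_{\mathcal P},&F_{\mathcal A}&=\eta^2\sigma d\,e_{\mathcal A}+\theta V^\top|u_{\mathcal B}|,\\ F_{\mathcal P'}&=\eta\sigma(\ell-1-\delta a)e_{\mathcal P'},&F_{\mathcal B}&=\theta V|u_{\mathcal A}|+\eta\sigma R\,e_{\mathcal B}.\end{aligned}$$

Since $\theta\beta\le\eta^2\sigma\delta$ and $\eta\sigma\le\delta\beta$, we have

$$\|F_{\mathcal A}\|\le\eta^2\sigma(|d|+\delta q),\qquad\|F_{\mathcal B}\|\le\beta(\nu+\delta R).$$

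Entrywise, $|y|$ differs from $\frac12|u|$ by at most $|F|$. Each of $p,p',a,\chi$ is an $\ell_1$ norm divided by a number that is at least $G$. A good step therefore gives

$$\begin{aligned}
p^+&\le(1+\delta)(p/2+|\ell|+\delta a)+\delta,\\
p'^+&\le(1+\delta)(p'/2+|\ell-1|+\delta a)+\delta,\\
a^+&\le(1+\delta)(a/2+|d|+\delta q)+\delta,\\
\nu^+&\le\nu/\sqrt2+\sqrt{a^+}+\delta(|d|+\delta q),\\
\chi^+&\le(1+\delta)(\chi/2+\nu+\delta R)+\delta,\\
q^+&\le q/2+\nu+\delta R+\sqrt{\chi/2+\nu+\delta R}+1.
\end{aligned} \tag{9}$$

The fourth line uses (6), and the last uses $L\le\theta\sqrt K$. For the last gate we also have

$$p_{\mathcal O}^+\le(1+\delta)(p_{\mathcal O}/2+R)+\delta. \tag{10}$$

By (5), all these variables are at most $n^{O(1)}$, while all error terms below are at least $n^{-O(1)}$. In a geometrically stable recursion, the initial condition is thus absorbed into the error term after $O(\log n)$ steps. We call such a delay a *transient*.

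*Step 1: A coarse bound.* Suppose all register values are at most $Z\ge1$ from some time on. Then $|\ell|\le\omega Z$. Substitute $\sqrt t\le1+t$ and $|d|\le p+p'+2$ in (9). This gives a nonnegative linear recursion for $(p,p',a,\nu,\chi,q)$ with forcing $O(\omega Z)$.

Its matrix is within $O(\delta)$ of a fixed triangular matrix with diagonal entries at most $1/\sqrt2$. For large $\Gamma$, it therefore has norm at most $0.9$ in a fixed weighted maximum norm. After a transient, all six variables are $O(\omega Z)$, and (10) gives $p_{\mathcal O}=O(Z)$.

Because $S$ is symmetric, a gate also drives each register $j$ that it reads. This contribution is at most $4\sigma_j\delta\omega(p+p')=O(\sigma_j\omega^{-6}Z)$ in absolute value. Each reader's $\omega$ is at least the number of readers. Hence the total drive on $j$ from its readers and from $\mathcal O$ is

$$O(\sigma_j\Gamma^{-5}Z). \tag{11}$$

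*Step 2: Upper bounds.* Put $\zeta=\delta\omega^2Z^2$, so that $\delta\omega Z\le\min(\zeta,\sqrt\zeta)$. At most a fraction $\eta^{35}p\le\delta p$ of the entries of $u_{\mathcal P}$ are nonzero. At each zero entry, $|y_i|=|F_i|$. Step 1 and goodness then give the two-sided estimates

$$p^+=p/2+|\ell|+O(\zeta),\qquad p'^+=p'/2+|\ell-1|+O(\zeta).$$

Let $c=\frac12(|\ell|-|\ell-1|+1)$, which is $\ell$ clipped to $[0,1]$. Subtracting,

$$d^+=d/2+2c+O(\zeta). \tag{12}$$

Suppose $c\le\bar c\in\{0,1\}$ from some time on. After a transient, (12) gives $-O(\zeta)\le d\le4\bar c+O(\zeta)$. By Step 1, every term containing $\delta$ in (9) is $O(\delta\omega Z)$. After further transients we obtain, in turn,

$$a=O(\bar c+\zeta),\qquad\nu=O(\bar c+\sqrt\zeta),\qquad\chi=O(\bar c+\sqrt\zeta).$$

The gate's register receives the drive $\eta[\mathcal B]=\sigma\Gamma\chi$ in addition to (11), and its rounding error is less than one. Since $\Gamma\sqrt\zeta\le Z/\Gamma^2$, one more transient gives

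$$R\le2+O(\Gamma\bar c)+O(Z/\Gamma^2). \tag{13}$$

Similarly, each source has value at most $\frac52+O(Z/\Gamma^2)$.

We may always take $\bar c=1$. So a bound $Z$ on all registers improves to $Z/2+O(\Gamma)$ in $O(\log n)$ steps. Starting from $Z=3\sqrt n$, we reach $Z=O(\Gamma)$ in $O(\log^2n)$ steps. With (11) and the integrality of the sources, this proves (G0). Taking $Z=O(\Gamma)$ and $\bar c=0$ in (13) proves (G2).

*Step 3: Amplification.* Now $\zeta=O(\omega^{-4})$, $\chi=O(1)$ and $q=O(\omega^2)$. Suppose the gate is on at time $k$. By (12), $\frac1{10}\le d\le5$ at every time $t\in\{k+1,\dots,k+5\}$. Fix such a $t$.

The drive on $\mathcal A$ is $d/L$ per coordinate, plus a vector of norm $O(\delta\omega^2)\sqrt{G/L}$. That vector exceeds $1/(20L)$ in absolute value on at most $GL/4$ coordinates. Hence, in at least half of the groups, at least half of the coordinates satisfy

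$$\frac1{20L}\le F_i\le\frac14.$$

Since $u_i/2\in\frac12\mathbb Z$, these coordinates have $\operatorname{dist}(y_i,\mathbb Z)\ge F_i$. By (7), each such group becomes odd with probability at least $\frac12(1-e^{-1/20})>\frac1{42}$. As the step is good, at least $G/100$ groups are odd at time $t+1$.

Every signed sum of the entries of an odd group is a nonzero integer. So at least $GK/100$ entries of $\theta V|u_{\mathcal A}|$ have absolute value at least $\theta/\sqrt K$. The other part of $F_{\mathcal B}$ is at most $\theta/(2\sqrt K)$ per coordinate. At most $\chi\theta G\sqrt K\le GK/200$ entries of $u_{\mathcal B}$ are nonzero. Therefore

$$\|y_{\mathcal B}\|_1\ge\frac{GK}{200}\cdot\frac{\theta}{2\sqrt K}=\frac{\beta\sqrt{GK}}{400},$$

and $\chi\ge1/500$ at time $t+2$.

The drive from $\mathcal B$ to the register is never negative. With (11), this keeps the register's signed coordinate at least $-3\sigma$ after a transient. Its value at time $t+3$ is thus at least $\Gamma/500-3\ge U$. This proves (G1). ∎

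#### 3) A computer that recovers from every state

Take $\Gamma$ large enough that $U\ge3C_1+7$. We use four kinds of gates. The table follows from (G0).

| Gate | Form $\ell$ | On if | Off if |
|---|---|---|---|
| BUF$(i)$ | $R_i-3$ | $i$ high | $i$ low |
| NOT$(i)$ | $4-R_i$ | $i$ low | $i$ high |
| ANDNOT$(i,j)$ | $R_i-C_1R_j-3$ | $i$ high and $j$ low | $i$ low or $j$ high |
| LATCH$(i,j)$ | $R_i+R-C_1R_j-6$ | $j$ low, and $i$ or its own register high | $i$ low, and $j$ high or its own register low |

A gate is *settled at 1* if it is on with a high register, and *settled at 0* if it is off with a low register. By (G1) and (G2), each of the first three kinds settles at the correct Boolean value within $\tau$ steps after its inputs settle.

The inputs $i$ and $j$ of a latch are called *set* and *clear*. Induction with (G1) and (G2) gives two facts.

- While clear stays low, a latch that is on once is settled at 1 from four steps later.
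- While set stays low, a latch that is off at $\tau$ consecutive times is settled at 0 thereafter.

At scale 1 the form $\ell$ is an integer, so a gate is always on or off. Consequently, a latch of scale 1 whose two inputs stay low settles within $2\tau$ steps, whatever its earlier state.

Let $\Phi:\{0,1\}^s\to\{0,1\}^s$ be given by a circuit of NOT and ANDNOT gates that also produces the negated outputs. Let $\tau$ be the maximum of $\Gamma$, $100s$ and the circuit size. Build the following network at scale 1.

- There are $\tau$ sources, and a *trigger gate* with $\ell=\sum_{j\text{ source}}R_j-(\tau-1)$.
- A delay line has the trigger gate as stage 1 and a BUF gate at each later stage. Let $\phi_1$ be stage $\tau$ and $\phi_2$ be stage $4\tau^2$.
- There are two banks $X,Y$ of $s$ latches, with NOT gates on $X$ and the circuit on $Y$. Latch $X_i$ has clock $\phi_1$ and datum $\Phi_i(Y)$. Latch $Y_i$ has clock $\phi_2$ and datum $X_i$.
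- Each latch has set input ANDNOT(clock, negated datum) and clear input ANDNOT(clock, datum).

Give all these gates a common admissible parameter $\omega_0$ with $\tau\le\omega_0=O(\tau^2)$, allowing for one more reader of $Y_1$.

Next attach to $Y_1$ a chain of BUF gates with scales $2,4,\dots,2^J$. Those of scale below $\omega_0$ have $\omega=\omega_0$, and the later ones have $\omega=\Gamma$. Let $2^J$ be the least power of two that is at least the number of coordinates created before those later gates. The final gate of the chain is the last gate, and we write $\sigma=2^J$.

A gate of scale $2^j$ has at most $5\cdot4^j\omega^{272}$ coordinates. So the number $n_0$ of coordinates outside $\mathcal O$ is at most $\sigma^2\Gamma^{273}$. Choose $M=\sigma^2\Gamma^{554}$. Then

$$n_0\le D=\sigma^2\Gamma^{273},\qquad D/n\ge\tfrac12\Gamma^{-281},\qquad n=\tau^{O(1)}. \tag{14}$$

In particular $\tau\ge C_1\log^2n$ and $J\le\tau$. Every gate's scale divided by its $\eta$ is at least $\omega_0\ge\tau$. By (8), each step is good with conditional probability $1-e^{-\Omega(\tau^2)}$.

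**Lemma 4 (Recovery).** *Let $N=10\lceil2.2^\tau\rceil$, and condition on any state satisfying (5). With probability $1-e^{-\Omega(\tau)}$, the next $3\tau+N$ steps are good and the following occurs within them. The bank $Y$ settles at some Boolean vector, and afterwards changes only by updates $Y\leftarrow\Phi(Y)$. At least $2^{s+1}+2$ updates are completed, and they start more than $5\tau^3$ steps apart. A latch of $Y$ whose bit is unchanged by an update stays settled during it.*

*Proof.* Goodness follows from a union bound. Measure time from the start of the window.

*The clock.* From time $2\tau$, run modified sources using the same uniform variables. Clip their initial coordinates to $[-2,2]$ and their drives to $\frac14\pm10^{-3}$. By (G0), they equal the true sources if all steps are good.

A modified source outside $\{0,1\}$ enters this set with probability at least $0.2$ per step, and never leaves it. So all of them are in $\{0,1\}$ by time $3\tau$, except with probability at most $\tau\,0.8^\tau$. From then on, call a time a *trigger* if they all equal 1.

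The map $(u,F)\mapsto\lfloor u/2+F+\xi\rfloor$ is monotone. The sources therefore lie between two families of independent chains with constant drives $\frac14\pm10^{-3}$. Such a chain equals 1 after $j$ steps with probability $2F+2^{-j}(u^0-2F)$. Hence, given the past at time $t$,

$$\Pr(t+1\text{ is a trigger})\le0.76^\tau,\qquad0.49^\tau\le\Pr(t+10\text{ is a trigger})\le0.51^\tau.$$

The number of triggers dominates a binomial variable of mean at least $1.07^\tau\ge2^{s+3}$. It is thus at least $2^{s+2}$ with probability $1-e^{-\Omega(\tau)}$. Two triggers occur within $5\tau^3$ steps of each other with probability at most

$$(10+N\cdot0.51^\tau)\cdot5\tau^3\cdot0.76^\tau=e^{-\Omega(\tau)},$$

because $2.2\cdot0.51\cdot0.76<1$. Discard these exceptional events.

*The updates.* Let $t$ be a trigger. By (G2), stage $j$ of the delay line is low from time $t+\tau j+1$ until the next trigger. All set and clear inputs then become low, and the latches and the circuit settle before $t+5\tau^3$. So both banks and the circuit are settled when the second trigger arrives.

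For that trigger $t$ and each later one, induction on $j$ shows that stage $j$ is high on $[t+4j,t+8j]$. Until the next trigger, it is low outside $[t+j,t+\tau j]$.

While $\phi_1$ is not low, $\phi_2$ is low and $\Phi(Y)$ is settled. If $\Phi_i(Y)=1$, the clear input of $X_i$ stays low and its set input becomes high. If $\Phi_i(Y)=0$, its set input stays low and its clear input is high for more than $\tau$ consecutive steps. By the two latch facts, $X$ settles at $\Phi(Y)$. Its negations settle by time $t+\tau^2+5\tau<t+4\tau^2$.

The same argument shows that $\phi_2$ then copies $X$ into $Y$ while $\phi_1$ is low. If a bit is unchanged, the input that could change it stays low throughout. Every trigger except the first and possibly the last yields a complete update. ∎

#### 4) Reading the output

**Lemma 5 (Readout).** *Let $Q_k$ be any of $f(z^k)-f^\star$, $\|z^k-x^\star\|^2$ and $\mathbb E[\varepsilon_g^{k+1}\mid w^k]$. There is an absolute integer $C_2$ such that $Q_k\le C_2n\Delta^2$ whenever (5) holds. Suppose also that $Y_1$ has been settled at one value for the last $(J+2)\tau$ steps, all within the range of Lemma 3. Then*

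$$Q_k\le C_2D\Delta^2\quad\text{if }Y_1=0,\qquad Q_k\ge\Gamma D\Delta^2/C_2\quad\text{if }Y_1=1.$$

*Proof.* The bias vanishes on $\mathcal O$, so $\|u^\star\|\le\sqrt{n_0}\le\sqrt D$. The first claim follows from (4), (5) and $\|r_x\|\le\Delta\sqrt n$.

The last gate has been settled at the value of $Y_1$ for $2\tau$ steps. The drive on each coordinate of $\mathcal O$ is $RD/M\in[0,\frac14]$. After a transient, its entries therefore have absolute value at most 2.

Suppose $Y_1=0$. Then (10) gives $p_{\mathcal O}=O(1)$, so $\|u_{\mathcal O}\|^2=O(D)$. The vector $u'$ of all other coordinates satisfies

$$\|u'^+\|\le0.51\|u'\|+\delta\sigma p_{\mathcal O}+\tfrac54\sqrt{n_0},$$

so $\|u'\|^2=O(D)$ as well. Now (4) bounds the first two quantities. The rounding variances sum to at most $n_0+\|y_{\mathcal O}\|_1=O(D)$, which bounds the third.

Suppose $Y_1=1$. Only $O(\Gamma D)\le M/2$ entries of $u_{\mathcal O}$ are nonzero. Each zero entry becomes 1 with probability between $UD/M$ and $\frac14$. So the rounding variances sum to at least $3UD/8$, and a good step produces at least $UD/3$ positive entries. At these entries $z_i=\Delta u_i\ge\Delta$, whereas $\|x^\star\|\le\Delta\|u^\star\|\le\Delta\sqrt D$. Hence $\|z-x^\star\|^2=\Omega(\Gamma D\Delta^2)$, and (4) completes the proof. ∎

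#### 5) Proof of Theorem 2 and its corollaries

Choose $\Gamma=\Theta(W)$ with $\Gamma\ge4C_2^2W$, and put $\lambda=\Gamma D/(2C_2n)$. By (14), $\lambda\ge W^{-C}$. The alternatives in Lemma 5 imply, respectively,

$$Q_k\le\frac{\lambda n\Delta^2}{2W}\qquad\text{and}\qquad Q_k\ge2\lambda n\Delta^2. \tag{15}$$

*Hardness.* Take a polynomial-space machine that decides the language. Let the state of $\Phi$ consist of an answer bit $Y_1$, a machine configuration, and a cyclic binary counter whose period exceeds the running time.

Each update increments the counter. Normally it also advances the machine by one step, leaving halted or invalid configurations unchanged. When the counter wraps around, the update instead records in $Y_1$ whether the configuration is accepting, and reloads the initial configuration. This map has a polynomial-size circuit. From every state, $Y_1$ is correct after two wraps, hence after $2^{s+1}$ updates, and it remains correct.

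Build the network for $\Phi$ and apply Lemma 1 with the largest admissible $\Delta$. All block sizes are powers of four, so $S$ and $\mu$ have dyadic entries with $O(\log n)$ bits. By (14), the construction takes polynomial time. The bound $\|S\|\le6\Gamma^{-2}$ gives $\|H-I\|\le1/W$.

For any sufficiently large $k$, apply Lemma 4 to the window ending at $k$. With probability $1-e^{-\Omega(\tau)}$, the latch $Y_1$ has been settled at the correct answer for at least $5\tau^3\ge(J+2)\tau$ steps. The corresponding inequality in (15) then holds. On the exceptional event, $0\le Q_k\le C_2n\Delta^2$. Since $\tau\ge\Gamma$ and $\lambda\ge\Gamma^{-O(1)}$, this event has probability at most $\min\{\frac12,\lambda/(2WC_2)\}$. Taking expectations gives the stated alternatives.

*Membership.* Under P.1 and M.2, the states lie in an invariant ball on the grid and have descriptions of polynomial length. Each entry of the transition matrix $P$, and of the vector $\mathbf f$ of normalized objective gaps, is computable in polynomial time. The vector $\mathbf m$ of long-run averages is uniquely determined by the solvable system

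$$(I-P)\mathbf m=0,\qquad\mathbf m+(I-P)\mathbf t=\mathbf f.$$

This system has exponential size. By Lemma 8, the entry of $\mathbf m$ at $w^0$ can be compared with $\lambda$ in polynomial space. This proves Theorem 2.

*Corollary 1.* For $W=2$, the two cases differ by at least $2^{-C-1}$. For the multiplicative claim, take $W$ at least $100s$ and at least the circuit size. Then $\tau=O(W)$ and $n=W^{O(1)}$.

*Corollary 2.* Let $\Phi$ increment an $s$-bit counter whose leading bit is $Y_1$. For fixed $W$ and large $s$, we have $\tau=O(s)$ and $n=s^{O(1)}$. A successful window in Lemma 4 contains a complete half-period with $Y_1=0$ and one with $Y_1=1$. By Lemma 5 and (15), each gives a stretch of at least $2^{s-1}$ iterations at the corresponding level. Each of a sequence of disjoint windows succeeds with conditional probability at least $\frac12$. Almost surely, infinitely many succeed. ∎

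**Remark.** Lemma 1 allows every finer dyadic grid, and only $b$ depends on $\Delta$. A longer word therefore lowers the absolute error but leaves the worst-case complexity of the normalized floor unchanged.

## III. CONCLUSION

Boundedness and conditional mean independence do not make the noise floor of ADMM predictable. Under stochastic rounding, ADMM on a nearly orthogonal LASSO problem can carry out any polynomial-space computation and store the answer in its own noise level. Upper bounds based on the maximum error remain valid. However, the mean proximal error used in [2] is PSPACE-hard to estimate, and a run can display either of two error levels for a superpolynomially long time. Independent, identically distributed errors, or the entrywise condition P.2, remove this obstacle.

These are worst-case results. The instances are large, the constant $c_0$ is very small, and the construction places the iterates near the kinks of the $\ell_1$ norm. We make no claim about random data. It remains open whether hardness persists for quadratic objectives, or for unbiased rounding rules whose variance does not depend on the input.

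## APPENDIX: SOME KNOWN RESULTS

**Lemma 6 (Concentration [18, Sec. 2.8 and Thm. 6.10]).** *Let $X_i$ be independent, each taking values in an interval of length one.*

*(a) If $X=\sum_iX_i$ has mean $\bar m\ge0$ and variance at most $\bar m$, then Bernstein's inequality gives, for $0<\delta\le1$ and $G>0$,*

$$\Pr\big(|X-\bar m|>\delta(\bar m+G)\big)\le2e^{-\delta^2G/3}.$$

*(b) If $\Psi$ is a convex 1-Lipschitz function of $(X_i)$, then $\Pr(\Psi>\mathbb E\Psi+t)\le e^{-t^2/2}$ for $t>0$.*

**Lemma 7.** *A rational positive definite matrix $H$ can be written as $2A^\top A$, with $A$ rational, in polynomial time.*

*Proof.* Symmetric Gaussian elimination writes $H/2$ as a sum of terms $(i/j)\,aa^\top$, with positive integers $i,j$ and rational vectors $a$. Write $i/j=ij/j^2$. The binary expansion of $ij$ expresses it as a sum of $O(1+\log(ij))$ squares. ∎

**Lemma 8 ([19], [20]).** *A solution of a consistent rational linear system can be computed in uniform NC, and hence in space polylogarithmic in the size of the system.*
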